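# Self-Calibrating Filter: Paying for Inference Privacy per Bit Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimax filter can hide a private attribute with far less noise than local differential privacy, but it has to be trained on raw records. Without such records, a fixed mechanism that hides the attribute at level $\epsilon$ for every data distribution is essentially $\epsilon$-locally private, which typically multiplies the number of subjects by $1/\epsilon^2$. This paper shows that interaction replaces this factor by an additive term. Take any sequential $1$-locally private protocol that uses $N$ subjects and learns $I$ nats about the population. Given the proportions of the attribute, the protocol can be simulated with $\tilde O(N+(I+1)\log(1/\delta)/\epsilon^2)$ subjects, so that each subject's attribute is also $(\epsilon,\delta)$-hidden from every adversary and for every distribution. No public records or trusted party are needed. A matching converse determines, up to logarithmic factors, the sample complexity of the combined guarantee for every task about one protected group. If records have $b$ bits, the level $\epsilon=(b/N)^{1/4}$ is always attainable with polylogarithmic overhead, and the exponent $1/4$ is optimal.

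## 1 Introduction

Those who collect images, speech or motion data usually want to learn about a population, while those who supply the data worry about what can be inferred about themselves. *Local differential privacy* (LDP) lets each subject randomize her own record, so that nobody has to be trusted (Warner, 1965; Kasiviswanathan et al., 2011). Its cost is high. In standard estimation problems, lowering the privacy parameter from $1$ to $\epsilon$ multiplies the number of subjects by about $1/\epsilon^2$ (Duchi et al., 2013).

The *minimax filter* of Hamm (2017) has a narrower aim. It transforms a record so that one designated attribute becomes hard to infer. His *noisy minimax filter* adds some noise, so that the attribute is strongly protected and the whole record is moderately protected. The filter is trained on raw records, which are assumed to be public. When the collector of the training data is not trusted, Hamm recommends perturbing the data first and filtering afterwards. He leaves the benefits of combining the two notions of privacy as a question for future work.

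Without raw records, there may seem to be no benefit at all. A fixed mechanism that hides an attribute at level $\epsilon$ for every distribution is already $2\epsilon$-LDP (Lopuhaä-Zwakenberg and Goseling, 2021, Proposition 4). Using less noise requires knowledge of the distribution, which is the very thing the collector wants to learn.

This paper shows that the circle can be broken for every protocol, and determines the price. If a $1$-LDP protocol uses $N$ subjects and learns $I\ge1$ nats about the population, then up to logarithmic factors
$$N+I/\epsilon^2 \tag{1}$$
subjects suffice to reproduce its output while hiding each subject's attribute at level $\epsilon$. Thus $1/\epsilon^2$ is paid for each nat that is learned, and not for each message that is sent. Typically $I$ is much smaller than $N$. It is $O(d\log N)$ for a protocol based on $d$ features, and $O(\sqrt{Nb})$ for any protocol on $b$-bit records.

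The proof has two parts. A single question can be asked safely at constant signal strength once its answer is roughly known in each group. A **self-calibrating filter** reaches this state after about $1/\epsilon^2$ subjects. However, a general protocol puts a new, adaptively chosen question to every subject, and calibrating each of them would again cost $N/\epsilon^2$. The main step is to compress an arbitrary protocol into about $I$ questions. The collector drafts long stretches of the transcript by itself, and uses real subjects only to verify the drafts.

The contributions are as follows.

- The paper gives a general simulation with cost (1), whose privacy guarantee holds for all distributions and all adversaries (Theorem 3).
- It proves that (1), minimized over protocols, is the sample complexity of every task about one group under the combined guarantee (Theorem 4).
- It derives an optimal bound for arbitrary protocols on finite domains, and applies it to training minimax filters without raw data (Corollaries 12 and 13).

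Sec. 2 reviews earlier work, and Sec. 3 states the model and the results. Sec. 4 constructs the filter and Sec. 5 the simulation. Sec. 6 proves the lower bound, Sec. 7 gives applications, and Sec. 8 concludes.

## 2 Related work

Hiding an attribute that is correlated with released data was studied by Calmon and Fawaz (2012), and the definition used here is an instance of Pufferfish privacy (Kifer and Machanavajjhala, 2014). Local versions with known distributions appear in Kawamoto and Murakami (2019) and Geumlek and Chaudhuri (2019). Sun and Tay (2020) combine inference privacy with LDP. For unknown distributions, Diaz et al. (2020) and Lopuhaä-Zwakenberg and Goseling (2021) design mechanisms from a raw sample. The present paper needs no such sample and treats arbitrary tasks.

Shuffling also strengthens a locally private protocol at little cost (Erlingsson et al., 2019). It gives central differential privacy for the whole record, but requires a trusted shuffler. Here every message is public and is attributed to its sender.

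Several techniques are borrowed. Recentering and amplifying a residual, as in Sec. 4, is the feedback idea of Schalkwijk and Kailath (1966). Adaptive localization is also used in locally private mean estimation (Joseph et al., 2019). The reduction to one-bit messages follows Bassily and Smith (2015). Kasiviswanathan et al. (2011) simulate local protocols by statistical queries through rejection sampling, with at least one query per message.

Rejection sampling of whole blocks with small divergence comes from the compression of two-party communication (Barak et al., 2010; see also Braverman and Mao, 2015). Drafting and verifying also underlies speculative sampling (Leviathan et al., 2023; Anari et al., 2025). In those works some participant can compute the relevant probabilities. Here nobody can, so both the end of a block and its likelihood ratio have to be obtained from a few noisy averages.

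## 3 Inference Privacy in the Local Model

This section defines the privacy guarantee and the information cost, and states the main results.

### 3.1 Formulation

A record is a pair $\xi=(x,y)$. The private attribute is $y\in\{1,\dots,k\}$, and $x\in\mathcal X$ contains the features and any target labels. All spaces are standard Borel. A *population* $P$ consists of proportions $\pi_a=P(y=a)$ and group distributions $P_a$ on $\mathcal X$. Write $Pf$ for $E_P[f]$.

In a *protocol*, subjects with independent records from $P$ arrive in turn. Each sees the history $h$, which consists of the public randomness and the earlier messages. She then publishes one message drawn from a kernel $R_h(\cdot\mid\xi)$. The stopping rule and the output are functions of the history. The final history is the *transcript*, and its law under protocol $\mathcal A$ is written $\mathcal A(P)$.

A protocol will be called *LDP* if it is locally private with parameter one, that is, if $R_h(E\mid\xi)\le e\,R_h(E\mid\xi')$ for all $h,E,\xi,\xi'$.

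**Definition 1.** A protocol is *$(\epsilon,\delta)$-inference private* if for every population $P$, every subject $i$, all groups $a,a'$ of positive probability, and every set $E$ of transcripts,
$$\Pr[E\mid y_i=a]\le e^\epsilon\Pr[E\mid y_i=a']+\delta .$$

**Definition 2.** The *information cost* of $\mathcal A$ on a family $\mathcal P$ of populations is
$$I(\mathcal A)=\inf_{Q}\ \sup_{P\in\mathcal P}\ \mathrm{KL}\big(\mathcal A(P)\,\|\,Q\big),$$
where $Q$ ranges over laws of transcripts.

This is the usual minimax redundancy. An LDP protocol with $N$ subjects has $I\le N$, as one sees by taking $Q$ to be its transcript on a constant record.

### 3.2 Notes on the model

The adversary in Definition 1 may know $P$ and has unlimited computing power. As with the minimax filter, she has no side information about the record of the subject under attack. The LDP guarantee does not rely on this assumption or on independence.

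If $x$ is constant, inference privacy is simply approximate local privacy of $y$. One therefore cannot expect to learn the proportions $\pi$ better than by randomized response, and they are treated separately. Fix a public probability vector $\bar\pi$, and let $\bar P$ be the population with group distributions $P_a$ and proportions $\bar\pi$. Three choices are of interest.

- If the true proportions are public, then $\bar\pi=\pi$ gives $\bar P=P$.
- The choice $\bar\pi=(1,0,\dots,0)$ studies a single group.
- An estimate of $\pi$ can be used, as in Corollary 13.

Throughout, $0<\epsilon,\delta,\beta\le1/4$. Accuracy is promised when every $\pi_a$ is at least a fixed public number $\pi_*\in(0,1/k]$, while privacy is promised always. Constants may depend on $\pi_*$, and $\tilde O$ hides a fixed power of $\log(N/(\epsilon\beta))$.

### 3.3 Main results

**Theorem 3.** *Let $\mathcal A$ be an LDP protocol with $N$ subjects and information cost $I$ on $\mathcal P$. There is a protocol $\mathcal B$, in which each subject sends one bit, with the following properties.*

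1. *$\mathcal B$ is LDP and $(\epsilon,\delta)$-inference private.*
2. *If $\min_a\pi_a\ge\pi_*$, the law of its output is within total variation $\beta$ of $\mathcal A(\bar P)$.*
3. *If moreover $\bar P\in\mathcal P$, its expected number of subjects is*
$$\tilde O\Big(N+\frac{(I+1)\log(1/\delta)}{\epsilon^2}\Big).$$

For the converse, take two groups of equal size. A *task* is a family $\mathcal P$ of distributions on $\mathcal X$, with a set of correct answers for each of them. Assume that some two members of $\mathcal P$ have no correct answer in common.

Let $n(\beta)$ be the least number of subjects with which a protocol that is LDP and $(\epsilon,\delta)$-inference private can answer correctly for $P_1$ with probability at least $1-\beta$. This is required for all $P_1\in\mathcal P$ and all $P_2$. Define also
$$W(\beta)=\inf_{\mathcal A}\ \big[N(\mathcal A)+I(\mathcal A)/\epsilon^2\big].$$
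The infimum is over LDP protocols that solve the task with error at most $\beta$ from $N(\mathcal A)$ records drawn from $P_1$. No inference privacy is required of them.

**Theorem 4.** *For every task, every fixed $\beta$, and $\delta\le\epsilon^2$,*
$$n(\beta)\ge W(\beta)/13\qquad\text{and}\qquad n(2\beta)\le W(\beta)\,\log(1/\delta)\,\mathrm{polylog}\,W(\beta).$$

## 4 Self-Calibrating Filter

This section shows how to estimate one expectation $\bar Pf$. The simulation will need estimates that are almost unbiased as well as accurate.

A *probe* consists of a group $a$, a function $f:\mathcal X\to[-1,1]$, a center $c\in[-2,2]$ and a gain $0<\lambda\le1/8$. A subject answers it with a bit $o\in\{\pm1\}$ whose mean is
$$\lambda\,\mathbf 1[y=a]\,(f(x)-c).$$
This mean lies in $[-3/8,3/8]$, and $11/5<e$, so every probe is LDP.

Put $\theta=P_af$. Given $y$, the mean of $o$ is either $\lambda(\theta-c)$ or $0$. At $c=\theta$ the bit is independent of $y$, so it defeats every adversary of the minimax game. Call the probe *safe* if $\lambda|\theta-c|\le\epsilon/2$. For a safe probe, the laws of $o$ in any two groups are within a factor $e^\epsilon$.

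**Set-up.** For each $a$, use the safe probe with $f=1$, $c=0$ and $\lambda=\epsilon/8$. Let $\hat\pi_a$ be $8/\epsilon$ times the average answer. Halt if some $\hat\pi_a<\pi_*/2$.

An *update* applies a probe to a batch of fresh subjects, computes their average answer $\bar o$, and replaces $c$ by $c'=c+\bar o/(\lambda\hat\pi_a)$.

> **Algorithm 1: Query**
>
> *Input:* a function $f$ from records to $[-1,1]$, a tolerance $\alpha$, an integer $\ell$
>
> *Output:* an estimate $\hat f$ of $\bar Pf$
>
> For each group $a$, use probes with the function $f(\cdot,a)$, starting from $c=0$:
>
> 1. For $j=0,\dots,\lceil\log_2(1/\epsilon)\rceil-1$, update with gain $2^j\epsilon/8$ and clip $c$ to $[-1,1]$. Call the result $c^\circ$.
> 2. Update $\ell$ times with gain $1/8$, each time clipping $c$ to $[c^\circ-2\epsilon,c^\circ+2\epsilon]$. Call the result $c_a$.
>
> Return $\hat f=\sum_a\bar\pi_ac_a$.

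**Lemma 5.** *Let $0<\alpha\le1/16$ and $\ell\ge\max\{2,\log(1/\epsilon),\log(1/\alpha)\}$. The batch sizes can be fixed so that the set-up and each query use*
$$O\big(\ell^2(\alpha^{-2}+\epsilon^{-2}\log(1/\delta))\big)$$
*subjects and the following statements hold.*

*(a) The set-up followed by any adaptive sequence of queries is LDP and $(\epsilon,\delta)$-inference private.*

*(b) Suppose $\min_a\pi_a\ge\pi_*$. With probability at least $1-e^{-\ell}$, the set-up does not halt and, conditionally on its outcome, every query satisfies*
$$|\hat f|\le2,\qquad \Pr[|\hat f-\bar Pf|>\alpha]\le e^{-\ell},\qquad |E\hat f-\bar Pf|\le e^{-\ell}.$$

**Proof.** Let $\zeta=\pi_*e^{-\ell}/(200k\ell)$. By Hoeffding's inequality, $O(\epsilon^{-2}\log(1/(\delta\zeta)))$ subjects make $|\hat\pi_a-\pi_a|\le\pi_*/16$ for all $a$, except with probability $k\delta\zeta$. Condition on such a set-up. It does not halt if $\min_a\pi_a\ge\pi_*$. For any population, if it does not halt, then $|1-\pi_a/\hat\pi_a|\le1/8$.

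An update with $m$ subjects satisfies
$$c'-\theta=(1-\pi_a/\hat\pi_a)(c-\theta)+\mathrm{err}, \tag{2}$$
where $\mathrm{err}$ has conditional mean zero and $\Pr[|\mathrm{err}|>s]\le2\exp(-m\lambda^2\pi_*^2s^2/8)$. Say that the batch *fails* if $|\mathrm{err}|>s$, with $s$ chosen as follows.

In step 1 take $s=2^{-j}/4$, so that $\lambda s=\epsilon/32$. Batches of size $O(\epsilon^{-2}\log(1/(\delta\zeta)))$ then fail with probability at most $\delta\zeta$. There are at most $2\ell$ of them. If none fails, (2) gives $|c-\theta|\le2^{-j}$ before update $j$. All these probes are then safe, and $|c^\circ-\theta|\le\epsilon$. The clipping in step 2 keeps $|c-\theta|\le3\epsilon$, so those probes are safe as well.

For (a), the index $i$ determines the query and the group $a$ for which subject $i$ is used. Hence she receives an unsafe probe with probability at most $(k+2\ell)\delta\zeta\le\delta$. This event is determined by the preceding history, which is independent of her record. Outside the event, changing her group changes the law of her bit by a factor of at most $e^\epsilon$. The rest of the transcript depends on her record only through that bit. This proves (a).

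In step 2 take $s=\min\{\alpha,\epsilon\}/2$. Batches of size $O(s^{-2}\log(1/\zeta))$ fail with probability at most $\zeta$. With probability at least $1-3\ell\zeta$, no batch of either step fails. In that case (2) keeps $|c-\theta|\le\epsilon$, no clipping occurs in step 2, and
$$|c_a-\theta|\le8^{-\ell}\epsilon+4\alpha/7\le\alpha.$$

When clipping does occur in step 2, it moves $c'$ by at most $|c'-c|\le16/\pi_*$. Taking expectations in (2), each update multiplies the bias by at most $1/8$ and adds at most $48\ell\zeta/\pi_*$. Therefore
$$|Ec_a-\theta|\le2\cdot8^{-\ell}+55\ell\zeta/\pi_*\le e^{-\ell}.$$
A union bound and an average over the groups give (b). Adding the batch sizes gives the stated cost. ∎

Each query uses fresh subjects. Given the set-up and the past, the law of its answer therefore depends only on $f$.

## 5 Simulating an Arbitrary Protocol

This section proves Theorem 3. The protocol $\mathcal B$ contacts subjects only through the set-up and Algorithm 1, so its privacy follows from Lemma 5(a). It remains to reproduce $\mathcal A(\bar P)$ with $\tilde O(I+1)$ queries of tolerance about $\sqrt{(I+1)/N}$.

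### 5.1 Reduction to bits

A *binary protocol with forecasts* generates bits $b_1,b_2,\ldots\in\{0,1\}$. The public randomness and the bits before time $t$ determine a function $\phi_t$ from records to $[1/16,1/2]$, and a forecast $q_t\in[1/16,1/2]$. Under the *true law*, $b_t=1$ with probability $\bar P\phi_t$. Under the *draft law*, $b_t=1$ with probability $q_t$. The forecast error is
$$\Delta_t=\bar P\phi_t-q_t .$$

**Lemma 6.** *There is a binary protocol with forecasts, of length $N'=O(N+\log(1/\beta))$, whose transcript under the true law determines a sample within total variation $\beta/2$ of $\mathcal A(\bar P)$. If $\bar P\in\mathcal P$, then under the true law $E\sum_{t\le N'}\Delta_t^2\le2(I+1)$.*

**Proof.** Fix a record $\xi_0$. Let $r_h(o\mid\xi)\in[1/e,e]$ be the density of $R_h(\cdot\mid\xi)$ with respect to $R_h(\cdot\mid\xi_0)$. To produce the message following $h$, publicly propose $o\sim R_h(\cdot\mid\xi_0)$ and generate a bit with
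$$\phi(\xi)=r_h(o\mid\xi)/(2e).$$
Keep $o$ if the bit is $1$, and otherwise repeat. Each proposal is kept with probability $1/(2e)$, and the kept message has the correct law. By the Chernoff bound, $N'=\lceil4e(N+4\log(2/\beta))\rceil$ bits produce all $N$ messages, except with probability $\beta/2$. Once they have been produced, set $\phi_t=q_t=1/2$.

Choose $Q$ with $\mathrm{KL}(\mathcal A(P')\|Q)\le I+1$ for all $P'\in\mathcal P$. Take the density of the absolutely continuous part of $Q(\cdot\mid h)$ with respect to $R_h(\cdot\mid\xi_0)$, clip it to $[1/e,e]$, and call it $\tilde r$. Use the forecast $q=\tilde r(o)/(2e)$.

Write $r(o)=\bar P\,r_h(o\mid\cdot)$, and let $K_h$ be the KL divergence of the true law of the next message from $Q(\cdot\mid h)$. Averaging over one proposal,
$$E\Delta^2=\frac{E(r-\tilde r)^2}{4e^2}\le\frac1e\,E\big(\sqrt r-\sqrt{\tilde r}\big)^2\le\frac{K_h}{e}.$$
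The last step holds because clipping only reduces the difference, and the squared Hellinger distance is at most the KL divergence. A message takes $2e$ proposals on average. Wald's identity and the chain rule for KL complete the proof. ∎

Fix the public randomness of this binary protocol, and put $\phi_t=q_t=1/2$ for $t>N'$.

### 5.2 Drafting and verification

Let $T$ be the largest power of two not exceeding $\max\{1,N/(I+1)\}$. For a large constant $C$, put
$$\ell=\Big\lceil C\log\frac{N}{\epsilon\beta}\Big\rceil,\qquad M=\sqrt{T\ell},\qquad \gamma=\frac{1}{50\,\ell^{3/2}},\qquad\alpha=\frac{\gamma}{M}.$$
To *measure* a real function $F$ of the record, clip it to $[-M,M]$, divide by $M$, run Algorithm 1, and multiply the answer by $M$. A complex function is measured through its real and imaginary parts.

The collector extends its current bit string by repeated *attempts*. An attempt begins with a draft of $T$ further bits from the draft law, indexed by $1,\dots,T$. Put
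$$s_t=\frac{b_t-q_t}{q_t(1-q_t)}.$$
Then $|s_t|\le16$, and $s_t$ has conditional mean zero under the draft law. On the first $t$ drafted bits, the likelihood ratio of the true law to the draft law is
$$\Lambda_t=\prod_{j\le t}(1+s_j\Delta_j).$$
Rejection sampling requires cutting the draft before $\Lambda_t$ moves far from $1$, and then estimating $\Lambda_t$.

**Cutting the draft.** To *test* a dyadic interval $J\subseteq\{1,\dots,T\}$, draw $\ell$ independent vectors $\sigma$ of uniform random signs. For each of them, measure $\sum_{t\in J}\sigma_t(\phi_t-q_t)$. Let $S_J$ be the largest absolute value obtained. Call $J$ *quiet* if $S_J\le3\gamma$, and *loud* if $S_J>20\gamma\sqrt\ell$.

The *search* traverses the dyadic tree from its root. At an interval $J$ it performs the test, and leaves $J$ at once if $J$ is quiet. Otherwise it searches the left child and then the right child, if they exist. After that, if $J$ is loud, it ends the entire search with $\tau=\max J-1$.

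If the traversal finishes without being ended in this way, set $\tau=T$. If it would need more than $5\ell/\gamma^2$ tests, stop it and set $\tau=0$.

**Estimating the ratio.** Let $\omega=2e^{i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[0,2\pi)$. Then $E\omega=1$ and $E\omega^j=0$ for $j\ge2$, so
$$E\,e^{\omega z}=1+z. \tag{3}$$
With independent copies $\omega_t$, the product $\Lambda_\tau$ is thus the expected exponential of the single average $\bar PG$, where
$$G=\sum_{t\le\tau}\omega_ts_t(\phi_t-q_t).$$

> **Algorithm 2: Draft and verify**
>
> *Input:* a binary protocol with forecasts
>
> *Output:* its first $N'$ bits
>
> Start from the empty string. While it has fewer than $N'$ bits, make an attempt:
>
> 1. Draft $b_1,\dots,b_T$, and find $\tau$ by the search.
> 2. Draw $\omega_1,\dots,\omega_T$. Measure $G$ independently $\ell$ times, obtaining $\hat Z_1,\dots,\hat Z_\ell$. Replace any $\hat Z_j$ of modulus above $1/4$ by $0$.
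> 3. Let $Y=1+\sum_{j=1}^{\ell}\hat Z_1\cdots\hat Z_j/j!$. Accept with probability $\frac12\operatorname{Re}Y$.
> 4. On acceptance, append $b_1,\dots,b_\tau$. Then query $\phi_{\tau+1}$, clip the answer to $[0,1]$, and append a new bit that equals $1$ with that probability.

Since $|Y-1|\le e^{1/4}-1<1/2$, the acceptance probability always lies in $[1/4,3/4]$. An accepted attempt adds at least one bit, so the expected number of attempts is at most $4N'$.

### 5.3 Analysis

Condition on a set-up for which Lemma 5(b) holds. Call a quantity *negligible* if it is at most $C_1(N\ell)^{C_1}e^{-\ell/C_1}$, for a constant $C_1$ that does not depend on $C$. Negligible quantities remain so after taking square roots or multiplying by fixed powers of $N\ell$. For $C$ large enough, each such quantity below is smaller than $\min\{\gamma,\beta/4\}$.

For the analysis, imagine that after drafting, *every* dyadic interval is tested independently, and that the search reads entries from this table. This does not change the law of the algorithm. Write $V_J=\sum_{t\in J}\Delta_t^2$. Let $\tau^\circ$ be the largest $t\le T$ such that $\{1,\dots,t\}$ contains no loud interval.

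**Lemma 7.** *Except with negligible probability, $\tau=\tau^\circ$ and $\sum_{t\le\tau}\Delta_t^2\le1/\ell$, and either $\tau=T$ or $\sum_{t\le\tau+1}\Delta_t^2\ge\gamma^2$.*

**Proof.** Fix the draft and an interval $J$. Let $F=\sum_{t\in J}\sigma_t(\phi_t-q_t)$, so that $\bar PF=\sum_{t\in J}\sigma_t\Delta_t$.

For each record $\xi$, Hoeffding's inequality gives $\Pr_\sigma[|F(\xi)|>M]\le2e^{-2\ell}$. Also $|F|\le T$. By Markov's inequality, clipping changes $\bar PF$ by more than $\gamma$ only with negligible probability. So the measurement is within $2\gamma$ of $\bar PF$, except with negligible probability.

Hoeffding's inequality also gives $|\bar PF|\le\sqrt{2\ell V_J}$, except with probability $2e^{-\ell}$. Since $E(\bar PF)^4\le3V_J^2$, the Paley–Zygmund inequality gives $|\bar PF|\ge\frac12\sqrt{V_J}$ with probability at least $3/16$. Each test uses $\ell$ sign vectors, and there are fewer than $2T$ intervals. Hence, except with negligible probability, all $J$ satisfy
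$$\tfrac12\sqrt{V_J}-2\gamma\ \le\ S_J\ \le\ \sqrt{2\ell V_J}+2\gamma .$$

These inequalities have four consequences.

- A quiet interval has $\sqrt{V_J}\le10\gamma$, so it contains no loud interval.
- An interval that is not quiet has $V_J\ge\gamma^2/(2\ell)$.
- An interval that is not loud has $V_J\le44^2\gamma^2\ell\le1/\ell^2$.
- A loud interval has $V_J\ge\gamma^2$.

The set $\{1,\dots,\tau^\circ\}$ is a union of at most $\ell$ dyadic intervals, none of them loud. Therefore $\sum_{t\le\tau^\circ}\Delta_t^2\le1/\ell$.

The search skips no loud interval, and it finishes intervals in order of their right endpoints. Without the limit on tests, it therefore returns $\tau^\circ$.

Every visited interval either lies in $\{1,\dots,\tau^\circ\}$ or contains $\tau^\circ+1$. So at each of the at most $\ell$ depths, at most $2/\gamma^2+1$ visited intervals are not quiet. Only the root and the children of these intervals are visited. The number of tests is thus at most $1+2\ell(2/\gamma^2+1)\le5\ell/\gamma^2$, and the limit has no effect.

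Finally, if $\tau^\circ<T$, then a loud interval ends at $\tau^\circ+1$. This gives the last assertion. ∎

**Lemma 8.** *Let $\Psi$ be a $[0,1]$-valued function of bit strings that is a martingale under the true law. If an attempt starts from the string $h$ and ends with $h'$, then $|E\Psi(h')-\Psi(h)|$ is negligible, uniformly in $h$ and $\Psi$.*

**Proof.** Let $\mathcal F_t$ be generated by $b_1,\dots,b_t$, by $\omega_1,\dots,\omega_t$, and by the entries $S_J$ with $J\subseteq\{1,\dots,t+1\}$. Given the draft, the law of these entries depends only on $b_1,\dots,b_t$. Hence, given $\mathcal F_t$, the bit $b_{t+1}$ still has mean $q_{t+1}$, and $\omega_{t+1}$ is independent of it.

Let $\tau^*$ be the largest $t\le\tau^\circ$ with $\sum_{j\le t}\Delta_j^2\le1/\ell$. The event $\{\tau^*\ge t\}$ belongs to $\mathcal F_{t-1}$. Thus $\tau^*$ is a stopping time, even though the search looks ahead in the draft. Define $G^*$ like $G$ with $\tau^*$ in place of $\tau$, and put
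$$Z=\bar PG^*=\sum_{t\le\tau^*}\omega_ts_t\Delta_t.$$

The real and imaginary parts of $Z$ are sums of martingale differences with predictable bounds $32|\Delta_t|\mathbf 1[t\le\tau^*]$. The squares of these bounds sum to at most $1024/\ell$. Hoeffding's lemma gives
$$Ee^{u\operatorname{Re}Z}\le e^{512u^2/\ell}\qquad(u\in\mathbb R),$$
and likewise for the imaginary part. Consequently $\Pr[|Z|>1/8]$ is negligible and $E|e^Z|^2=O(1)$.

For each record $\xi$, the sum $G^*(\xi)$ has martingale differences of modulus at most $16$. By Azuma's inequality, its real or imaginary part exceeds $M$ in absolute value with probability at most $4e^{-\ell/512}$. Also $|G^*|\le16T$. By Markov's inequality, clipping changes $\bar PG^*$ negligibly, except with negligible probability.

Let $\mathcal G$ be the event that Lemma 7 holds, that $|Z|\le1/8$, and that this clipping error is negligible. On $\mathcal G$ we have $\tau=\tau^*$. Condition on a draft, a table and weights $\omega_t$ for which $\mathcal G$ occurs. The $\hat Z_j$ are then independent. By Lemma 5(b), each is replaced by $0$ with negligible probability, and their common mean $m$ is negligibly far from $Z$. So the conditional mean of $Y$ is $\sum_{j=0}^{\ell}m^j/j!$, which is negligibly far from $e^Z$.

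The complement of $\mathcal G$ contributes negligibly to $E|Y|$, because $|Y|\le2$. By the Cauchy–Schwarz inequality, it also contributes negligibly to $E|e^Z|$.

The new bit in step 4 has its true probability up to a negligible error, by Lemma 5(b) and $\alpha\le1/16$. It therefore changes $E\Psi$ negligibly. Put $D_t=\Psi(hb_1\cdots b_t)-\Psi(h)$. Up to negligible errors,
$$E\Psi(h')-\Psi(h)\approx\tfrac12E[\operatorname{Re}(Y)\,D_\tau]\approx\tfrac12E[\operatorname{Re}(e^Z)\,D_{\tau^*}]=\tfrac12E[\Lambda_{\tau^*}D_{\tau^*}].$$
The equality follows from (3), since the $\omega_t$ are independent of the draft and the table. Under the draft law, $\Lambda_tD_t$ is an $\mathcal F_t$-martingale that starts at zero. The last expectation vanishes by optional stopping. ∎

**Proof of Theorem 3.** For a set $E$ of strings of length $N'$, let $\Psi(h)$ be the true conditional probability of $E$ given $h$. Sum Lemma 8 over the attempts, whose expected number is at most $4N'$. This shows that the output of Algorithm 2 is at negligible total variation distance from the true law. Lemmas 5(b) and 6 now give part 2.

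For part 3, let $V=\sum_{t\le N'}\Delta_t^2$, evaluated on the simulated string. It is at most $N'$. The total variation bound and Lemma 6 therefore give $EV\le2(I+1)+1$, after averaging over the public randomness.

Consider an accepted attempt for which Lemma 7 holds. It either adds more than $T$ bits or contributes at least $\gamma^2$ to $V$. This uses the fact that $\Delta_{\tau+1}$ is determined by $b_1,\dots,b_\tau$, so it is the same in the draft and in the accepted string. The expected number of attempts for which Lemma 7 fails is negligible.

Each attempt is accepted with probability at least $1/4$. The expected number of attempts is thus
$$O\big(N'/T+(I+1)/\gamma^2\big)=\tilde O(I+1).$$
An attempt makes $O(\ell^5)$ queries, and each query uses $\tilde O(T+\epsilon^{-2}\log(1/\delta))$ subjects. Since $T(I+1)\le N+1$, part 3 follows for a successful set-up.

A failed set-up has probability at most $e^{-\ell}$ and is followed by at most $4N'$ attempts on average. It therefore does not affect the bound. ∎

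## 6 Lower Bound

This section shows that, once the distribution of one group is fixed, each subject can reveal only $O(\epsilon^2)$ nats about the rest of the population.

**Lemma 9.** *Let $\mathcal B$ be $(\epsilon,\delta)$-inference private with at most $n$ subjects. Fix $P_k$, and let $Q$ be the law of the transcript when all subjects belong to group $k$. Let $P$ be any population with this $P_k$ and with $\pi_k>0$.*

*(a) Some law $L$ within total variation $2n\delta$ of $\mathcal B(P)$ satisfies $\mathrm{KL}(L\|Q)\le7n\epsilon^2$.*

*(b) If $\mathcal B$ is also LDP, then $\mathrm{KL}(\mathcal B(P)\|Q)\le n(4\epsilon^2+8\delta)$.*

**Proof.** Given a history $h$, let $\mu$ be the density of the next message, and let $\nu$ be its density for a subject of group $k$. Put
$$\Gamma_h=\int(\mu-e^\epsilon\nu)_++\int(\nu-e^\epsilon\mu)_+ .$$
The history is independent of the next record. Apply Definition 1 to the pair formed by the history and the next message, in both directions, and average over the group being compared with $k$. This gives $E\Gamma_h\le2\delta$ at each step, under $\mathcal B(P)$.

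(a) Clip $\mu$ to $[e^{-\epsilon}\nu,e^\epsilon\nu]$ and normalize it. The resulting density is within total variation $\Gamma_h$ of $\mu$, and within a factor $e^{2\epsilon}$ of $\nu$. Its KL divergence from $\nu$ is at most $(e^{2\epsilon}-1)^2\le7\epsilon^2$. Let $L$ use these densities at every step. A stepwise coupling bounds the total variation, and the chain rule bounds the divergence.

(b) Now $r=\mu/\nu\le e$. We have $|r-1|\le e^\epsilon-1+g$, where $g=(r-e^\epsilon)_++(1-e^\epsilon r)_+\le2$. Hence
$$\mathrm{KL}(\mu\|\nu)\le\int(r-1)^2\nu\le4\epsilon^2+4\Gamma_h .$$
The chain rule gives the claim. ∎

**Proof of Theorem 4.** Let $\mathcal B$ solve the task with $n$ subjects, and fix $x_0\in\mathcal X$. Define $\mathcal A$ by letting a subject with features $x$ run the kernel of $\mathcal B$ on $(x,1)$ or on $(x_0,2)$, with equal probabilities. Then $\mathcal A$ is LDP. Its transcript is that of $\mathcal B$ when $P_2$ is the point mass at $x_0$, so it solves the task. Lemma 9(b) and $\delta\le\epsilon^2$ give $I(\mathcal A)\le12n\epsilon^2$. Thus $W(\beta)\le13n$.

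Conversely, choose $\mathcal A$ with $N+I/\epsilon^2\le2W(\beta)$. Two distributions with no common correct answer give transcripts at total variation distance at least $1/2$. Pinsker's inequality then gives $I\ge1/8$. So $I+1=O(I)$, and both $N$ and $1/\epsilon^2$ are $O(W(\beta))$.

Apply Theorem 3 with $\bar\pi=(1,0)$ and error $\beta/2$. Stop the simulation when it has used $2/\beta$ times the bound on its expected number of subjects. Stopping preserves both privacy guarantees, and by Markov's inequality it adds at most $\beta/2$ to the error. ∎

## 7 Applications

This section bounds the information cost and draws consequences for particular problems.

### 7.1 Bounds on the information cost

The following bounds use the covering argument of Yang and Barron (1999). Part (c) also uses Maurey's sampling argument.

**Lemma 10.** *Let $\mathcal A$ be an LDP protocol with $N$ subjects.*

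*(a) If $\mathcal P$ is covered by $K$ total variation balls of radius $\eta$, then $I\le\log K+21N\eta^2$.*

*(b) If every kernel $R_h(\cdot\mid\xi)$ is an affine function of the same bounded feature vector $\varphi(\xi)\in\mathbb R^d$, then $I\le d\log(3N)+4$ on the family of all populations.*

*(c) If $\mathcal X$ is finite, then $I\le8\sqrt{N\log(k|\mathcal X|)}$ on the family of all populations.*

**Proof.** Suppose there are $K$ populations such that every $P\in\mathcal P$ has $\mathrm{KL}(\mathcal A(P)\|\mathcal A(P'))\le\kappa$ for one of them, $P'$. The uniform mixture of their transcript laws then shows that $I\le\log K+\kappa$. With $r_h$ as in Lemma 6, one step contributes to this divergence at most
$$e\int\big(Pr_h(o\mid\cdot)-P'r_h(o\mid\cdot)\big)^2\,R_h(do\mid\xi_0). \tag{4}$$

(a) If $P$ and $P'$ are within total variation $\eta$, then (4) is at most $e^3\eta^2$.

(b) The supremum over $h$ of the total variation between the two message laws is a seminorm of $P\varphi-P'\varphi$. The set of feature means has diameter at most one in this seminorm, so it has a $(1/N)$-net of size at most $(3N)^d$. Two message laws are within a factor $e$ of each other. Their KL divergence is therefore at most $2(e-1)$ times their total variation distance, and one can take $\kappa=4$.

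(c) Let $P'$ be the empirical distribution of $m$ independent records from $P$. For each $h$, the expectation of (4) is at most $e^3/(4m)\le6/m$. The law of $h$ under $\mathcal A(P)$ does not depend on $P'$. So some $P'$ gives divergence at most $6N/m$, and
$$I\le m\log(k|\mathcal X|)+6N/m.$$
If $N\ge\log(k|\mathcal X|)$, take $m=\lceil\sqrt{N/\log(k|\mathcal X|)}\rceil$. Otherwise use $I\le N$. ∎

Parts (a) and (b) apply to continuous records of any dimension. The next example shows that the additive term can be much smaller than the cost of calibrating each question separately.

**Example 11.** Suppose $P_1$ is one of $K$ known distributions, any two of which are at total variation distance at least $\eta$. Identifying it under $\epsilon$-LDP takes $\Theta(K/(\eta^2\epsilon^2))$ subjects in the worst case, for $\epsilon\le1$ (Gopi et al., 2020; Pour et al., 2024). Here $I\le\log K$. Applying Theorem 3 to the algorithm with parameter one gives inference privacy with $\tilde O(K/\eta^2+\log(1/\delta)/\epsilon^2)$ subjects. The privacy guarantee holds even if $P_1$ is not on the list.

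### 7.2 Arbitrary protocols on finite domains

**Corollary 12.** *On a finite domain with $|\mathcal X|\ge2$, every LDP protocol with $N$ subjects has a simulation as in Theorem 3 with*
$$\tilde O\Big(N+\frac{\sqrt{N\log|\mathcal X|}\,\log(1/\delta)}{\epsilon^2}\Big)$$
*subjects on average. There are non-interactive protocols for which every $(\epsilon,\delta)$-inference private simulation with $\delta\le\epsilon^2/N$ needs $\tilde\Omega(\sqrt{N\log|\mathcal X|}/\epsilon^2)$ subjects, even if the simulation is not required to be LDP.*

**Proof.** The upper bound follows from Lemma 10(c).

For the lower bound, take two equal groups and $\bar\pi=(1,0)$. Let $m\ge2$, $d\ge\max\{2,\log_2m\}$ and $\mathcal X=\{1,\dots,m\}\times\{\pm1\}^d$. For an array $\theta\in\{\pm1\}^{m\times d}$, let $P_1$ be uniform on the $m$ points $(j,\theta_j)$. Keep $P_2$ fixed.

Assign each subject a coordinate $l$ and public random signs $\sigma_1,\dots,\sigma_m$. A subject holding $(j,v)$ sends $o\in\{\pm1\}$ with mean $\sigma_jv_l/4$. This is LDP, and $E[\sigma_jo]=\theta_{jl}/(4m)$ for every $j$. By Hoeffding's inequality, $N=\Theta(m^2d\log(md))$ subjects recover $\theta$ with probability $0.99$.

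Suppose a simulation with error at most $1/4$ uses $n<md/(41\epsilon^2)$ subjects. Then $2n\delta<0.05$. Under the laws $L$ of Lemma 9(a), a uniformly random $\theta$ is therefore recovered with probability at least $1/2$. Fano's inequality gives
$$7n\epsilon^2\ge(md/2-1)\log2\ge(md/4)\log2,$$
which is a contradiction. Finally, $md=\tilde\Theta(\sqrt{N\log|\mathcal X|})$. ∎

For inverse polynomial $\delta$, it follows that $\tilde O(N)$ subjects always attain the level $\epsilon=(\log|\mathcal X|/N)^{1/4}$. In general this level cannot be improved by more than logarithmic factors.

### 7.3 Training a minimax filter without raw data

Recall the objective of Hamm (2017),
$$\Phi_P(u)=\max_v\,[-f_{\mathrm{priv}}(u,v)]+\rho\min_wf_{\mathrm{util}}(u,w).$$
Here $u$, $v$ and $w$ parameterize the filter, the adversary and the analyst, and the two risks are expectations under $P$. Assume that the losses lie in $[0,1]$ and that records are stored in $b$ bits. The three families of functions are arbitrary.

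**Corollary 13.** *Suppose an LDP protocol with $N$ subjects finds, for every population, an $\eta$-minimizer of $\Phi_P$ with probability $0.9$. Then there is a protocol that is LDP and $(\epsilon,\delta)$-inference private and, whenever $\min_a\pi_a\ge\pi_*$, finds a $(3+2\rho)\eta$-minimizer with probability $0.8$. It does not need to know $\pi$, and its expected number of subjects is*
$$\tilde O\Big(N+\frac{\sqrt{Nb}\,\log(1/\delta)+\eta^{-2}}{\epsilon^2}\Big).$$

**Proof.** Apply the set-up probes, which are always safe, to $O(1/(\epsilon\eta)^2)$ subjects. With probability $0.99$ they give a probability vector $\bar\pi$ within total variation $\eta$ of $\pi$. Then $|\Phi_P(u)-\Phi_{\bar P}(u)|\le(1+\rho)\eta$ for every $u$. Apply Corollary 12 on fresh subjects, with this $\bar\pi$ and $\beta=0.05$. Its privacy guarantee holds for every value of $\bar\pi$. ∎

## 8 Conclusion

This work determines the cost of adding inference privacy to local differential privacy when no raw data are available. Every locally private protocol can be given the additional guarantee for about $1/\epsilon^2$ subjects per nat that it learns. For every task about one group, this rule is optimal up to logarithmic factors.

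Several limitations remain. The logarithmic factors in Theorem 3 are large and have not been optimized, so the theorem improves on plain randomization only when $1/\epsilon^2$ exceeds them. The subjects need to know their own attribute, and the collector's forecasts may be expensive to compute. The matching lower bound concerns tasks about one group and protocols that keep the LDP guarantee. Without that guarantee, the information bound of Lemma 9(a) still applies, but the term $N$ may be reducible. A characterization for that setting, and for tasks that involve all groups jointly, is left open.

## References

N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, and T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

B. Barak, M. Braverman, X. Chen, and A. Rao. How to compress interactive communication. *STOC*, 2010.

R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.

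M. Braverman and J. Mao. Simulating noisy channel interaction. *ITCS*, 2015.

F. du Pin Calmon and N. Fawaz. Privacy against statistical inference. *Allerton*, 2012.

M. Diaz, H. Wang, F. P. Calmon, and L. Sankar. On the robustness of information-theoretic privacy measures and mechanisms. *IEEE Trans. Information Theory*, 2020.

J. Duchi, M. Jordan, and M. Wainwright. Local privacy and statistical minimax rates. *FOCS*, 2013.

Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. *SODA*, 2019.

J. Geumlek and K. Chaudhuri. Profile-based privacy for locally private computations. *ISIT*, 2019.

S. Gopi, G. Kamath, J. Kulkarni, A. Nikolov, Z. S. Wu, and H. Zhang. Locally private hypothesis selection. *COLT*, 2020.

J. Hamm. Minimax filter: Learning to preserve privacy from inference attacks. *JMLR*, 2017. arXiv:1610.03577.

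M. Joseph, J. Kulkarni, J. Mao, and Z. S. Wu. Locally private Gaussian estimation. *NeurIPS*, 2019.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM J. Computing*, 2011.

Y. Kawamoto and T. Murakami. Local obfuscation mechanisms for hiding probability distributions. *ESORICS*, 2019.

D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM Trans. Database Systems*, 2014.

Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.

M. Lopuhaä-Zwakenberg and J. Goseling. The privacy-utility tradeoff of robust local differential privacy. arXiv:2101.09139, 2021.

A. F. Pour, H. Ashtiani, and S. Asoodeh. Sample-optimal locally private hypothesis selection and the provable benefits of interactivity. *COLT*, 2024.

J. Schalkwijk and T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Information Theory*, 1966.

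M. Sun and W. P. Tay. On the relationship between inference and data privacy in decentralized IoT networks. *IEEE Trans. Information Forensics and Security*, 2020.

S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 1965.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.
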